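\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\ed}{\mathrel{\mathop{=}\limits^{\rm d}}}
\newcommand{\FF}{{}_1^{}F_1^{(2/\beta)}}

\begin{document}

\begin{center}
{\bfseries\Large Lyapunov exponents for isotropic and shifted Gaussian
ensembles by successive projection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
A determinant can be computed one vector at a time, as a length multiplied by a
smaller determinant. We use this to give short proofs of Forrester and Zhang's
evaluations of Lyapunov exponents for products of i.i.d.~real, complex or
quaternion matrices. For independent isotropic rows of Gaussian, beta type I or
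beta type II form, we obtain the distribution of the modulus of the determinant,
the sum of the exponents and the largest exponent. For $I_N+X/c$, with $X$
standard Gaussian and $c\ne0$ real, we obtain the full spectrum. In this case
projection alters only one singular value of the mean. The relevant noncentral
Wishart determinant is therefore distributed as a product of gamma variables with
randomly shifted shapes, and its moments follow without a matrix density or zonal
polynomials. Euler's integral, which we quote, identifies them with the known
hypergeometric function of matrix argument.
\end{abstract}

\section{Introduction}

Let $A$ be an $N\times k$ matrix, $N\ge k$, with first column $y\ne0$ and
remaining columns $A'$. The volume spanned by the columns is a base times a height,
\begin{equation}\label{bh}
\det A^\dagger A=|y|^2\,\det(A'^\dagger\,\Pi\,A'),\qquad
\Pi=I_N-yy^\dagger/|y|^2 .
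\end{equation}
Throughout, entries lie in $\mathbb F=\mathbb R$, $\mathbb C$ or $\mathbb H$, of
real dimension $\beta=1,2,4$. We write $\theta=\beta/2$, and unitary means unitary
over $\mathbb F$. The determinant of a Hermitian matrix is the product of its
eigenvalues, where for $\mathbb H$ each double eigenvalue of the complex
representation is counted once. Then (\ref{bh}) is the Schur complement formula
in all three cases. For square $X$ we put
$|\det X|^2=\det X^\dagger X=\det XX^\dagger$. If $A$ is standard Gaussian, the
projected columns are standard Gaussian in one dimension fewer, and iterating
(\ref{bh}) gives Bartlett's factorisation \cite{Ba} of $\det A^\dagger A$ into
independent chi-squared variables.

Such volumes control the growth of a product $P_m=X_m\cdots X_1$ of independent
copies of an $N\times N$ matrix $X$. Suppose that $\log^+\|X\|$ and
$\log|\det X|$ are integrable, and let $\tau_1\ge\dots\ge\tau_N$ be the singular
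values of $P_m$. The Lyapunov exponents $\mu_j=\lim m^{-1}\log\tau_j$ then exist
almost surely \cite{Os}. If also $U^\dagger X^\dagger XU\ed X^\dagger X$ for every
unitary $U$, the formula of Cohen and Newman \cite{CN,Ne} gives
\begin{equation}\label{new}
\mu_1+\dots+\mu_k=\tfrac12\Big\langle\log\det X_{N\times k}^\dagger
X_{N\times k}\Big\rangle ,
\end{equation}
where $X_{N\times k}$ consists of the first $k$ columns. We recall the reason,
which is the same for each $\mathbb F$. Let $Q$ be an independent, uniformly
distributed $N\times k$ matrix with orthonormal columns, and put
$v_m=\det Q^\dagger P_m^\dagger P_mQ$. Orthonormalising the columns of $P_{m-1}Q$
shows that the increments of $\log v_m$ are independent copies of the logarithm
in (\ref{new}). Moreover
$|\det Q_0^\dagger Q|^2\le v_m/(\tau_1\cdots\tau_k)^2\le1$, where $Q_0$ contains
the first $k$ right singular vectors of $P_m$. The lower bound is almost surely
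positive and its distribution does not depend on $m$, so the law of large numbers
gives (\ref{new}).

Forrester and Zhang \cite{FZ} evaluated (\ref{new}) for several ensembles. Their
main result is not stated as a single theorem, and we take it to be the three
evaluations announced in their abstract, each for $\beta=1,2,4$.
\begin{enumerate}
\item[(I)] For independent Gaussian, beta type I or beta type II rows, with row
dependent parameters: the distribution and moments of $|\det X|$, and
$\mu_1+\dots+\mu_N$ \cite[Prop.~2, Cor.~5]{FZ}.
\item[(II)] For the same ensembles: $\mu_1$ as a single integral
\cite[Eq.~(3.18), Props.~7, 11, 12]{FZ}.
\item[(III)] For $I_N+X/c$ with $X$ Gaussian: every $\mu_1+\dots+\mu_k$ in terms
of a hypergeometric function of matrix argument, and $\mu_1$ as a Bessel function
integral \cite[\S4]{FZ}.
\end{enumerate}

The real case of the distribution in (I) is due to Ruben \cite{Ru}, who worked
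with the distributions of projected isotropic vectors; see also \cite{GKT}, where
it is recovered from the moments. The proof in \cite{FZ} follows Mathai \cite{Ma}.
It uses the Jacobian of the QR decomposition in each number system, and then an
integration for each weight. The deepest input is needed for (III), which rests on
Constantine's formula \cite{Co} for the moments of a noncentral Wishart
determinant. The standard proof \cite[\S10.3]{Mu} derives the noncentral Wishart
density, expands the group integral within it in zonal polynomials, and integrates
term by term using their Laplace transforms.

We prove (I)--(III) from (\ref{bh}) and the algebra of gamma variables. In
Section \ref{S2} we obtain (I). The geometry there is that of Bartlett and Ruben,
and the saving is that no Jacobian, marginal density or inversion of moments is
required. In Section \ref{S3} we read off (II), using the same integral for the
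logarithm as \cite{FZ}. The main simplification is in Section \ref{S4}, where
Bartlett's induction is shown to survive a shift by a multiple of the identity, at
the cost of carrying along one scalar. This computes the spectrum in (III), and an
exchange of two Gaussian averages puts it in hypergeometric form. We also derive
its leading behaviour for large $c$. We do not revisit the supplementary
large $N$ limits, Fourier series and all-orders large $c$ expansion in \cite{FZ}.

\section{The determinant for independent isotropic rows}\label{S2}
\subsection{The three weights}

From here on $g$ and $G$ denote a vector and a matrix of independent entries with
probability density function (PDF) proportional to $e^{-|x|^2}$ on $\mathbb F$.
We call them unit Gaussian. Let $\gamma_a$ denote a gamma variable with PDF
$x^{a-1}e^{-x}/\Gamma(a)$, and set $\gamma_0=0$. Then $|g|^2\ed\gamma_{\theta n}$
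for $g\in\mathbb F^n$, and
\[
\langle\gamma_a^\alpha\rangle=(a)_\alpha:=\Gamma(a+\alpha)/\Gamma(a),\qquad
\langle\log\gamma_a\rangle=\Psi(a):=\Gamma'(a)/\Gamma(a).
\]
For independent $\gamma_a,\gamma_b$, recall that $\gamma_a+\gamma_b\ed\gamma_{a+b}$,
and that this sum is independent of
$\gamma_a/(\gamma_a+\gamma_b)\ed{\rm Beta}[a,b]$. The ratio $\gamma_a/\gamma_b$
has the beta prime distribution ${\rm BetaP}[a,b]$, with PDF proportional to
$x^{a-1}(1+x)^{-a-b}$.

The Gaussian, beta type I and beta type II weights for a row
$\mathbf x\in\mathbb F^N$ are the PDFs proportional to
\begin{equation}\label{w}
e^{-|\mathbf x|^2/2\sigma^2},\qquad
(1-|\mathbf x|^2)^{\theta\nu-1}\chi_{|\mathbf x|<1},\qquad
(1+|\mathbf x|^2)^{-\theta(N+\omega)},
\end{equation}
where $\sigma,\nu,\omega>0$ and $\chi$ is the indicator function. We also allow
$\nu=0$, meaning the uniform distribution on the unit sphere. Lists of three
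expressions always refer to the weights in this order. With gamma variables
independent of $g$, the weights are realised by
\begin{equation}\label{rep}
\mathbf x=\sqrt2\,\sigma g,\qquad
\mathbf x={g\over\sqrt{|g|^2+\gamma_{\theta\nu}}},\qquad
\mathbf x={g\over\sqrt{\gamma_{\theta\omega}}}.
\end{equation}
Indeed these vectors are invariant under rotations of $\mathbb R^{\beta N}$, so
only the length has to be checked. A weight $f(|\mathbf x|^2)$ gives
$|\mathbf x|^2$ the PDF proportional to $u^{\theta N-1}f(u)$. For (\ref{w}) this
is the PDF of $2\sigma^2\gamma_{\theta N}$, ${\rm Beta}[\theta N,\theta\nu]$ and
${\rm BetaP}[\theta N,\theta\omega]$, in agreement with (\ref{rep}).

Splitting $|g|^2$ after $n$ entries in (\ref{rep}) gives, for $1\le n\le N$,
\begin{equation}\label{part}
\sum_{j=1}^n|x_j|^2\ \ed\ 2\sigma^2\gamma_{\theta n},\quad
{\rm Beta}[\theta n,\theta(N-n+\nu)],\quad{\rm BetaP}[\theta n,\theta\omega].
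\end{equation}

\subsection{Distribution of the determinant}

Call a random row isotropic if $\mathbf xU\ed\mathbf x$ for every unitary $U$.

\begin{proposition}\label{P1}
If the rows of $X=[x_{lj}]_{l,j=1}^N$ are independent and isotropic, then
\[
|\det X|^2\ed\prod_{l=1}^N\ \sum_{j=1}^{N-l+1}|x_{lj}|^2 .
\]
\end{proposition}

\begin{proof}
Choose a unitary $U$, depending only on the first row, with
$\mathbf x_1U=(0,\dots,0,|\mathbf x_1|)$. Given $\mathbf x_1$, the other rows of
$XU$ have the same joint distribution as those of $X$. By (\ref{bh}) applied to
$(XU)^\dagger$ we have $|\det X|=|\mathbf x_1|\,|\det X'|$, where $X'$ is $XU$
without its first row and last column. The matrix $X'$ is independent of
$\mathbf x_1$. Its rows are independent, isotropic in $\mathbb F^{N-1}$, and
distributed as $(x_{l1},\dots,x_{l,N-1})$, $l\ge2$. The result follows by
induction on $N$.
\end{proof}

Substituting (\ref{part}) gives (I). Here and below
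\[
s_l=\theta(N-l+1).
\]

\begin{corollary}\label{C2}
Let the rows of $X$ be independent, with one of the weights (\ref{w}) and with
parameter $\sigma_l$, $\nu_l$ or $\omega_l$ in row $l$. Then $|\det X|^2$ is
distributed as the product of independent variables
\[
\prod_{l=1}^N2\sigma_l^2\gamma_{s_l},\qquad
\prod_{l=1}^N{\rm Beta}[s_l,\theta(\nu_l+l-1)],\qquad
\prod_{l=1}^N{\rm BetaP}[s_l,\theta\omega_l].
\]
For ${\rm Re}\,\alpha>-\theta$, and in the third case also
${\rm Re}\,\alpha<\theta\min_l\omega_l$, the moment
$\langle|\det X|^{2\alpha}\rangle$ equals
\[
\prod_{l=1}^N(2\sigma_l^2)^\alpha(s_l)_\alpha,\qquad
\prod_{l=1}^N{(s_l)_\alpha\over(\theta(N+\nu_l))_\alpha},\qquad
\prod_{l=1}^N(s_l)_\alpha(\theta\omega_l)_{-\alpha}.
\]
The Lyapunov exponents satisfy
\[
\mu_1+\dots+\mu_N={1\over2}\sum_{l=1}^N\big(\Psi(s_l)+d_l\big),\qquad
d_l=\log2\sigma_l^2,\quad-\Psi(\theta(N+\nu_l)),\quad-\Psi(\theta\omega_l).
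\]
\end{corollary}

The last statement is (\ref{new}) with $k=N$. It applies because $XU\ed X$, and
because all the variables in (\ref{part}) have integrable logarithms.

\section{The largest exponent}\label{S3}

For $k=1$, (\ref{new}) reads $2\mu_1=\langle\log S\rangle$ with
$S=\sum_l|x_{l1}|^2$. The terms of $S$ are independent, and their distributions
are the case $n=1$ of (\ref{part}). This is all that is needed for (II).

\begin{proposition}\label{P3}
For the ensembles of Corollary \ref{C2},
\begin{equation}\label{top}
2\mu_1=\int_0^\infty\Big(e^{-u}-\prod_{l=1}^NL_l(u)\Big){du\over u},
\end{equation}
where, in terms of the classical confluent hypergeometric functions, $L_l(u)$ is
\[
(1+2\sigma_l^2u)^{-\theta},\qquad{}_1F_1(\theta;\theta(N+\nu_l);-u),\qquad
{\Gamma(\theta+\theta\omega_l)\over\Gamma(\theta\omega_l)}
U(\theta,1-\theta\omega_l;u).
\]
In the Gaussian case, suppose that $1/2\sigma_l^2$ equals $b_1$ in $N_0$ rows and
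$b_2$ in the others, with $0<N_0<N$. Then, for
$B\ed{\rm Beta}[\theta N_0,\theta(N-N_0)]$,
\begin{equation}\label{two}
2\mu_1=\Psi(\theta N)-\log b_2+
\big\langle\log\big(1-(1-b_2/b_1)B\big)\big\rangle .
\end{equation}
\end{proposition}

\begin{proof}
As in \cite{ZD,FZ}, average Frullani's integral
$\log S=\int_0^\infty(e^{-u}-e^{-uS})\,du/u$. The integrand has constant sign for
each $S$ and $\langle|\log S|\rangle<\infty$, so Fubini's theorem applies. This
gives (\ref{top}) with $L_l$ the Laplace transform of (\ref{part}) for $n=1$. In
the beta cases these transforms are the standard integrals for ${}_1F_1$ and $U$.
For (\ref{two}), write
\[
S={\gamma\over b_1}+{\gamma'\over b_2}
={\gamma+\gamma'\over b_2}\big(1-(1-b_2/b_1)B\big),\qquad
B={\gamma\over\gamma+\gamma'},
\]
with independent $\gamma\ed\gamma_{\theta N_0}$ and
$\gamma'\ed\gamma_{\theta(N-N_0)}$.
\end{proof}

\begin{remark}
The Gaussian case of (\ref{top}) is equivalent to a formula of Kargin \cite{Ka}.
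Our $\omega$ is normalised to agree with the formulas of \cite[Prop.~2]{FZ}. The
parameter called $\omega$ in \cite[\S3]{FZ} is our $\beta\omega$, and in that
notation the factor $\Gamma(\omega_l+\beta/2)$ of \cite[Prop.~12]{FZ} should read
$\Gamma((\omega_l+\beta)/2)$.
\end{remark}

\section{Noncentral Wishart determinants}\label{S4}
\subsection{A product of gamma variables}

Let the real components of the entries of $X$ be independent centred Gaussians
with variance $\sigma^2$, let $c\ne0$ be real, and put $t=c^2/2\sigma^2$. Then
$I_N+X/c\ed t^{-1/2}(\sqrt t\,I_N+G)$, and this distribution is invariant under
unitary conjugation. Fix $1\le k\le N$, let $Y$ consist of the first $k$ columns
of $\sqrt t\,I_N+G$, and write
\[
W=Y^\dagger Y,\qquad s=s_k=\theta(N-k+1).
\]
The matrix $W_k$ of \cite{FZ} is distributed as $2\sigma^2W$. In statements about
$W$ we also allow $t=0$.

The noncentral gamma variable $\gamma_a(\lambda)$ is $\gamma_{a+J}$, where $J$ is
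Poisson with mean $\lambda$. Thus
\begin{equation}\label{lap}
\langle e^{-u\gamma_a(\lambda)}\rangle=(1+u)^{-a}e^{-\lambda u/(1+u)}.
\end{equation}
Completing the square shows that $|v+g|^2\ed\gamma_{\theta n}(|v|^2)$ for fixed
$v\in\mathbb F^n$.

Define a sequence of scalars as follows. Start from $\xi_1=1$. For $j=1,\dots,k$,
given the earlier variables, draw $D_j$ and $E_j$ independently, and form
$\xi_{j+1}$, according to
\begin{equation}\label{chain}
D_j\ed\gamma_s(t\xi_j),\qquad E_j\ed\gamma_{\theta(k-j)},\qquad
\xi_{j+1}={D_j\over D_j+E_j}.
\end{equation}

\begin{proposition}\label{P5}
For $\beta=1,2,4$, $1\le k\le N$ and $t\ge0$,
\begin{equation}\label{prod}
\det W\ed\prod_{j=1}^k(D_j+E_j).
\end{equation}
\end{proposition}

\begin{proof}
We prove this for any starting value $\xi_1\ge0$ and $Y=M+G$, where $M$ is any
fixed $N\times k$ matrix such that $M^\dagger M$ has eigenvalues
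$t\xi_1,t,\dots,t$. We use induction on $k$, with $N-k$, and hence $s$, fixed.
By the singular value decomposition and the two-sided unitary invariance of $G$,
we may take the columns of $M$ to be
$\sqrt{t\xi_1}\,e_1,\sqrt t\,e_2,\dots,\sqrt t\,e_k$, where the $e_i$ are the
coordinate vectors.

Let $y$ be the first column of $Y$ and put $z=(y_2,\dots,y_k)^T$. Then
$E_1=|z|^2$ and $D_1=|y|^2-|z|^2$ are independent and distributed as in
(\ref{chain}). This settles $k=1$. For $k>1$, condition on $y$ and apply
(\ref{bh}), whose first factor is $D_1+E_1$. In an orthonormal basis of $y^\perp$,
the projections of the remaining columns $M'+G'$ form an $(N-1)\times(k-1)$ unit
Gaussian matrix plus a mean. The Gram matrix of this mean is
\[
M'^\dagger\,\Pi\,M'=t\big(I_{k-1}-zz^\dagger/|y|^2\big).
\]
Its eigenvalues are $t\xi_2,t,\dots,t$, so the induction hypothesis applies.
\end{proof}

Let $J_j$ be the Poisson variable, of mean $t\xi_j$, used to draw $D_j$. Given
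$J_j$ and the earlier variables, $D_j+E_j\ed\gamma_{s_j+J_j}$ is independent of
$\xi_{j+1}\ed{\rm Beta}[s+J_j,\theta(k-j)]$, and later steps depend only on
$\xi_{j+1}$. Hence
\begin{equation}\label{bart}
\det W\ed\prod_{j=1}^k\gamma_{s_j+J_j},
\end{equation}
with the factors independent given $J_1,\dots,J_k$. For $t=0$ this is Bartlett's
factorisation. The $J_j$ form a Markov chain. Expanding the exponential in
$\langle e^{-t\xi_j}(t\xi_j)^n/n!\rangle$ and inserting the beta moments gives
\begin{equation}\label{trans}
\Pr(J_j=n\mid J_{j-1}=m)=\sum_{r=0}^\infty{(-1)^rt^{n+r}\over n!\,r!}\,
{(s+m)_{n+r}\over(s_{j-1}+m)_{n+r}}\qquad(2\le j\le k),
\end{equation}
and $\Pr(J_1=n)$ is the same sum without the last ratio.

\begin{corollary}\label{C6}
For $c\ne0$ and $1\le k\le N$, the Lyapunov exponents of $I_N+X/c$ satisfy
\begin{equation}\label{spec}
\mu_1+\dots+\mu_k=\tfrac12\big\langle\log\det(W/t)\big\rangle
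={1\over2}\sum_{j=1}^k\Big(\langle\Psi(s_j+J_j)\rangle-\log t\Big).
\end{equation}
In particular, in terms of the modified Bessel function,
\begin{equation}\label{bes}
\mu_1={1\over2}\int_0^\infty\log(x/t)\,e^{-x-t}(x/t)^{(\theta N-1)/2}
I_{\theta N-1}(2\sqrt{tx})\,dx .
\end{equation}
\end{corollary}

\begin{proof}
Since $\langle J_j\rangle\le t$, the factors in (\ref{bart}) have integrable
logarithms. So (\ref{new}) applies and gives (\ref{spec}). For $k=1$ we have
$W\ed\gamma_{\theta N}(t)$. Its PDF is
$e^{-x-t}\sum_nt^nx^{\theta N+n-1}/(n!\,\Gamma(\theta N+n))$, and the series for
the Bessel function gives (\ref{bes}).
\end{proof}

\begin{remark}
For $k=N$ and $\beta=1,2$, (\ref{prod}) is a form of a recursion of Tao and Vu
\cite{TV} for the characteristic polynomial of a Gaussian matrix. They derive it
from the Hessenberg form used in \cite{KV}. Beta mixtures of Poisson distributions
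occur in \cite{SKRT} for a Schur complement when the mean has rank one. We are not
aware of an earlier statement of (\ref{prod}) for $1<k<N$, or of its use to prove
Constantine's formula.
\end{remark}

\subsection{The hypergeometric form}

Equations (\ref{trans}) and (\ref{spec}) already evaluate the spectrum. To match
the form given in \cite{FZ} we must specify the function which appears there. It is
\[
\FF(a;b;Z)=\sum_\kappa{[a]_\kappa\over[b]_\kappa}{C_\kappa(Z)\over|\kappa|!},
\qquad[a]_\kappa=\prod_{j=1}^k(a-\theta(j-1))_{\kappa_j},
\]
where $\kappa$ runs over partitions with at most $k$ parts, and the zonal
polynomial $C_\kappa$ is homogeneous of degree $|\kappa|$ \cite[Ch.~13]{Fo}. For
fixed $k$ we use two properties of $H(\alpha,N,t)=\FF(-\alpha;\theta N;-tI_k)$.
\begin{enumerate}
\item[(a)] Each Taylor coefficient in $t$ is a polynomial in $\alpha$, whose
coefficients are rational functions of $N$ with no poles for real $N\ge k$.
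\item[(b)] Let $p\ge k$ and $N\ge p+k$ be integers, and let $\mathcal P$ be a
uniformly distributed orthogonal projection of rank $p$ in $\mathbb F^N$. Then
\[
H(-\theta p,N,t)=\big\langle e^{-t(\mathcal P_{11}+\dots+\mathcal P_{kk})}
\big\rangle .
\]
\end{enumerate}
Property (a) is visible in the series. Property (b) is the classical Euler
integral (\cite{He}, \cite[Th.~7.4.2]{Mu}; see \cite[Th.~4.5]{DG} for all three
number systems), which we quote. It states that
$\FF(a;b;xI_k)=\langle e^{x{\rm Tr}B}\rangle$ for $a,\,b-a>\theta(k-1)$, where $B$
has the matrix beta PDF proportional to
\[
(\det B)^{a-\theta(k-1)-1}\det(I_k-B)^{b-a-\theta(k-1)-1},\qquad0<B<I_k .
\]
For $a=\theta p$ and $b=\theta N$, the standard realisation of $B$
\cite[\S3.6]{Fo} is $Q^\dagger\mathcal P_0Q$. Here $Q=G(G^\dagger G)^{-1/2}$ with
$G$ of size $N\times k$, and $\mathcal P_0$ projects on the first $p$ coordinates.
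As $Q$ is distributed as $k$ columns of a Haar unitary matrix, $B$ is distributed
as the leading $k\times k$ block of $\mathcal P$.

Properties (a) and (b) determine $H$, so they could equally serve as its
definition. Indeed, take two power series with both properties. After clearing
denominators, the difference of corresponding coefficients is a polynomial in
$(\alpha,N)$. For each $\alpha=-\theta p$, $p\ge k$, it vanishes at infinitely many
$N$, and hence for all $N$. It is therefore zero.

\begin{proposition}\label{P8}
For $\beta=1,2,4$, $1\le k\le N$, $t\ge0$ and ${\rm Re}\,\alpha>-s$,
\begin{equation}\label{con}
\big\langle(\det W)^\alpha\big\rangle=\FF(-\alpha;\theta N;-tI_k)
\prod_{j=1}^k(s_j)_\alpha .
\end{equation}
Consequently, for $c\ne0$ the Lyapunov exponents of $I_N+X/c$ satisfy
\begin{equation}\label{hyp}
2(\mu_1+\dots+\mu_k)=\sum_{j=1}^k\Psi(s_j)-k\log t+
{\partial\over\partial\alpha}\,\FF(-\alpha;\theta N;-tI_k)\Big|_{\alpha=0}.
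\end{equation}
\end{proposition}

\begin{proof}
Let $F(\alpha,N,t)$ be the ratio of $\langle(\det W)^\alpha\rangle$ to its value
$\prod_j(s_j)_\alpha$ at $t=0$. We show that $F$ has properties (a) and (b).

By (\ref{bart}),
\[
F(\alpha,N,t)=\Big\langle\prod_{j=1}^k{(s_j+\alpha)_{J_j}\over(s_j)_{J_j}}
\Big\rangle .
\]
Insert (\ref{trans}). The resulting multiple series converges absolutely, since
the last ratio in (\ref{trans}) is at most $1$ and
$|(s_j+\alpha)_n/(s_j)_n|\le(1+|\alpha|/s)^n$. Each power of $t$ receives finitely
many terms, each polynomial in $\alpha$ and rational in $N$ with denominator
positive for $N\ge k$. This is (a).

For (b) we use the Gaussian integral
\begin{equation}\label{gi}
\varepsilon^{-\theta d}\big\langle e^{-|v+A^\dagger g|^2/\varepsilon}\big\rangle
=\det(A^\dagger A+\varepsilon)^{-\theta}\,
e^{-v^\dagger(A^\dagger A+\varepsilon)^{-1}v},
\end{equation}
valid for $\varepsilon>0$, $v\in\mathbb F^d$ and $A$ of size $N\times d$. It
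reduces to (\ref{lap}) on diagonalising $A^\dagger A$. Let $V$ be an $N\times p$
unit Gaussian matrix independent of $Y$, and average
\[
\varepsilon^{-\theta kp}\exp\Big(-{1\over\varepsilon}\sum_{i,j}
|(Y^\dagger V)_{ij}|^2\Big)
\]
in two ways. Given $Y$, apply (\ref{gi}) to the $p$ columns of $Y^\dagger V$.
Given $V$, apply it to the $k$ columns of $V^\dagger Y$, which have means
$\sqrt t\,V^\dagger e_i$. This gives
\[
\big\langle\det(W+\varepsilon)^{-\theta p}\big\rangle=
\Big\langle\det(V^\dagger V+\varepsilon)^{-\theta k}
\exp\Big(-t\sum_{i=1}^k\big(V(V^\dagger V+\varepsilon)^{-1}V^\dagger\big)_{ii}
\Big)\Big\rangle .
\]
Let $\varepsilon\to0$. Convergence is monotone on the left. On the right it is
dominated by $\det(V^\dagger V)^{-\theta k}$, which is integrable by Bartlett's
factorisation because $k<N-p+1$. With
$\mathcal P=V(V^\dagger V)^{-1}V^\dagger$ we obtain
\begin{equation}\label{dual}
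\big\langle(\det W)^{-\theta p}\big\rangle=
\big\langle\det(V^\dagger V)^{-\theta k}\,
e^{-t(\mathcal P_{11}+\dots+\mathcal P_{kk})}\big\rangle .
\end{equation}
For unitary $U$, the map $V\mapsto UV$ preserves the distribution of $V$, fixes
$V^\dagger V$ and conjugates $\mathcal P$. So $\mathcal P$ is uniformly distributed
and independent of $V^\dagger V$. Dividing (\ref{dual}) by its value at $t=0$ gives
(b), and (\ref{con}) follows.

The moments are finite near $\alpha=0$, so (\ref{con}) can be differentiated there
under the average. Together with (\ref{spec}) this gives (\ref{hyp}).
\end{proof}

This completes the proof of (III).

\begin{remark}
Replacing $\mathcal P$ by $I_N-\mathcal P$ shows that
$e^{-kt}\,\FF(\alpha+\theta N;\theta N;tI_k)$ also has properties (a) and (b). This
gives the other form of (\ref{con}) recorded in \cite{FZ}. Writing a negative power
of a determinant as a Gaussian integral and exchanging the averages is a familiar
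device; see for example \cite{Fy}, and the survey \cite{Fd} for dualities of this
kind.
\end{remark}

\subsection{Large shift}

In \cite{FZ} the behaviour for large $c$ is deduced from an asymptotic expansion of
$\FF$. The leading term can be read off from (\ref{prod}) instead. In the real case
it was also proved directly, with an error estimate, by Bednarski and Quas
\cite{BQ}.

We have $D_j+E_j=D_j/\xi_{j+1}$ and $\xi_1=\xi_{k+1}=1$. So (\ref{prod}) can be
written $\det(W/t)\ed\prod_jD_j/(t\xi_j)$, and
\begin{equation}\label{phi}
2(\mu_1+\dots+\mu_k)=\sum_{j=1}^k\langle\phi(t\xi_j)\rangle,\qquad
\phi(\lambda):=\big\langle\log(\gamma_s(\lambda)/\lambda)\big\rangle .
\end{equation}
By Frullani's integral and (\ref{lap}),
\begin{align}\label{phi2}
\phi(\lambda)&=\int_0^\infty\big(e^{-\lambda u}-(1+u)^{-s}e^{-\lambda u/(1+u)}\big)
{du\over u}\nonumber\\
&=\int_0^\infty e^{-\lambda v}\big(1-(1-v)^{s-1}\chi_{v<1}\big){dv\over v}.
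\end{align}
For the second line, cut the integral off at $u=\delta$ and put $v=u/(1+u)$ in its
second term. The mismatch of the lower limits contributes $O(\delta)$.

\begin{corollary}\label{C10}
For fixed $\beta$, $N$ and $k$, as $t=c^2/2\sigma^2\to\infty$,
\[
\mu_1+\dots+\mu_k={k(s-1)\over2t}+o(1/t).
\]
If $s=1$, that is $(\beta,k)=(1,N-1)$ or $(2,N)$, the sum is positive and
$O(e^{-t/12})$.
\end{corollary}

\begin{proof}
From (\ref{phi2}), $\lambda\phi(\lambda)\to s-1$ as $\lambda\to\infty$, and
$|\phi(\lambda)|\le C(1+\log^+(1/\lambda))$. If $s=1$ then
$0<\phi(\lambda)<e^{-\lambda}/\lambda$.

Put $q_j=\Pr(\xi_j<1/2)$, so that $q_1=0$. By (\ref{lap}),
\[
q_{j+1}=\Pr(D_j<E_j)\le\langle e^{(E_j-D_j)/2}\rangle
\le2^{\theta k}\langle e^{-t\xi_j/3}\rangle\le2^{\theta k}(e^{-t/6}+q_j),
\]
and hence $q_j=O(e^{-t/6})$. Each $\xi_{j+1}$ stochastically dominates
${\rm Beta}[s,\theta(k-j)]$, so $\langle\phi(t\xi_j)^2\rangle$ is bounded for
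$t\ge1$. By the Cauchy--Schwarz inequality, the event $\xi_j<1/2$ contributes
$O(e^{-t/12})$ to (\ref{phi}).

By induction on $j$ in (\ref{chain}), $\xi_j\to1$ and $D_j\to\infty$ in
probability. Thus $t\phi(t\xi_j)\chi_{\xi_j\ge1/2}$ is bounded and tends to $s-1$ in
probability, which gives the first claim. If $s=1$ this variable is at most
$2e^{-t/2}$, which gives the second.
\end{proof}

\begin{remark}
For $k=1$, (\ref{phi}) reads $\mu_1=\phi(t)/2$ with $s=\theta N$, so (\ref{phi2})
replaces (\ref{bes}) by an integral of elementary functions. For $\beta=1$ and
$N=2$ it is the formula $\mu_1={1\over2}\int_t^\infty e^{-v}\,dv/v$ of Zanon and
Derrida \cite{ZD}, whose agreement with (\ref{bes}) was checked numerically in
\cite{FZ}. The exponential decay for $s=1$ was anticipated in \cite{FZ} from the
vanishing of the asymptotic series. We have not tried to optimise its rate.
\end{remark}

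\end{document}
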